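\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sols}{\mathcal{S}}
\newcommand{\grps}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Significant Leximax Lotteries and Short Directed Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Say that a rival \emph{beats} a solution if it raises some entry of the sorted vector of group utilities by more than $\eps$ while lowering each earlier entry by at most $\delta$. Henzinger, Peale, Reingold and Shen call an unbeaten solution $(\eps,\delta)$-significant tradeoff leximax. They show that such solutions withstand noise, but may not exist. We ask whether their requirement can be met with high probability, and find that it always can. Every instance has a lottery over solutions that each fixed rival beats with probability at most $2\delta/\eps$, for all $\delta$ at once and for any number $m$ of groups. For a given $\delta$, the optimal worst-case probability is $(1+O(\delta/\eps))\,\delta/\eps$. Its exact value is the extremal constant of the Caccetta--H\"aggkvist problem on short directed cycles, and the Caccetta--H\"aggkvist conjecture is equivalent to the statement that two groups are the worst case whenever $\eps/\delta$ is an integer. For cohort selection with linear utilities we give a polynomial-time sampler that achieves $O(m\log m)\cdot\delta/\eps$, and we show that no factor $m^{1-\gamma}$ is achievable unless $\mathrm{NP}=\mathrm{RP}$.
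\end{abstract}

\section{Introduction}

A body that selects a committee or a panel may have to defend its choice against a competing proposal. The lexicographically maximal (\emph{leximax}, or leximin) choice comes with a defense: whatever the proposal gains for one group, it takes something from a group that is worse off. This defense is weak when the gain is large and the loss is tiny. It fails entirely when the loss is smaller than the error with which utilities were measured.

Henzinger, Peale, Reingold and Shen~\cite{HPRS} formulate the defense one would like to have. A solution is \emph{$(\eps,\delta)$-significant tradeoff leximax} if every gain of more than $\eps$ in its sorted utility vector costs more than $\delta$ at an earlier rank. They prove that this property, when it holds for noisy utilities, certifies approximate leximax optimality for the true ones. They also give four solutions that beat one another in a cycle, so that none has the property. They therefore work with the case $\delta=0$, called \emph{$\eps$-tradeoff leximax}, and with a recursive notion of significance. Arbitrarily small noise can destroy either one.

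In voting, a standard response to cycles is to choose at random. We ask what that response achieves here:
\begin{quote}
\emph{Can a solution be drawn at random so that no fixed rival is likely to beat it? How small can that probability be, and how does it grow with the number of groups?}
\end{quote}
We call the largest such probability the \emph{risk} of the lottery. The rival may depend on the instance and on the lottery, but not on the draw. This restriction is needed, since in a cycle every outcome is beaten by something. Section~\ref{sec:intro-exist} describes our answer for arbitrary solution sets, and Section~\ref{sec:intro-alg} describes algorithms for cohort selection.

\subsection{Lotteries That Are Rarely Beaten}\label{sec:intro-exist}

A rival has $m$ ranks at which to win, so one might expect the risk to grow with $m$. It does not. There is always a lottery with risk at most $2\delta/\eps$, and one lottery serves for every $\delta$ (Theorem~\ref{thm:main}). The selector thus needs to know neither which losses the rival considers negligible nor how noisy the utilities are. When only values of $\delta$ much smaller than $\eps$ matter, the constant $2$ improves to $1+o(1)$, which is optimal already for two groups.

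The reason is that cycles of the beating relation are long. A gain of more than $\eps$ must be given back in steps of at most $\delta$, so no cycle has length at most $r=\lfloor\eps/\delta\rfloor+1$. We show that for $\delta<\eps$ this is the \emph{only} restriction: every digraph without such cycles is the beating relation of some instance (Theorem~\ref{thm:realize}). The optimal worst-case risk is therefore exactly
\begin{equation}\label{eq:cr}
c_r=\sup\left\{\frac{\text{minimum outdegree of }D}{|V(D)|}\;:\;D\text{ has no directed cycle of length at most }r\right\},
\end{equation}
where $D$ ranges over finite digraphs without parallel arcs (Theorem~\ref{thm:exact}). The Caccetta--H\"aggkvist conjecture~\cite{CH} amounts to $c_r=1/r$. We do not settle that conjecture, but known bounds determine $c_r$ within a factor $1+O(1/r)$.

\subsection{Algorithms for Sampling Cohorts}\label{sec:intro-alg}

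When the solutions are listed explicitly, one linear program finds our lottery. In cohort selection there are too many solutions to list. There we run the usual sequence of $m$ linear programs, with a random slack in each, and obtain risk $O(m\log m)\cdot\delta/\eps$ (Theorem~\ref{thm:alg}). Rounding gives cohorts of size exactly $k$ with a guarantee that depends on neither $k$ nor the size of the pool. Nearly all of the factor $m$ is necessary for polynomial-time algorithms (Theorem~\ref{thm:hard}).

\subsection{Our Contributions}

\begin{enumerate}
\item We prove that one lottery has risk at most $2\delta/\eps$ for all $\delta$, whatever the number of groups, and we obtain the optimal constant as $\delta/\eps\to0$.
\item We characterize the beating relations and identify the optimal worst-case risk with the Caccetta--H\"aggkvist constant.
\item We deduce how reliably the $\eps$-tradeoff guarantee can be met, against a fixed rival, from utilities with additive noise.
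\item We give a polynomial-time sampler for cohort selection whose dependence on $m$ has the optimal exponent unless $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}

\subsection{Related Work}

Diana et al.~\cite{Diana} prove generalization bounds for an approximate leximax notion in which the slack may depend on the solution. That notion is weaker than $\eps$-tradeoff leximax~\cite{HPRS}. Hartman et al.\ extend the tradeoff notion to multiplicative error~\cite{Hartman23}, and reduce leximin optimization of expected utilities to utilitarian optimization~\cite{Hartman24}. Abernethy, Schapire and Syed~\cite{ASS} show that near-minimizers of an exponential loss are tradeoff leximax, and study their convergence to the exact optimum. The tradeoff guarantees in these papers concern rivals that lose nothing at earlier ranks, which is the case $\delta=0$. We know of no earlier work on lotteries for $\delta>0$.

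Cycles caused by lexicographic comparison with thresholds go back to Tversky~\cite{Tversky}; see also~\cite{MM}. Our use of the minimax theorem follows maximal lotteries~\cite{Fishburn}, which give risk $1/2$ for any asymmetric relation. Theorem~\ref{thm:realize} is an analogue of McGarvey's theorem on majority relations~\cite{McGarvey}. The result closest in spirit to Theorem~\ref{thm:exact} is in the recent preprint~\cite{Percentile}, where the optimality of certain voting lotteries is shown to be equivalent to the Caccetta--H\"aggkvist conjecture restricted to majority digraphs. Our problem captures the unrestricted conjecture.

Sullivan~\cite{Sullivan} surveys the conjecture. Chv\'atal and Szemer\'edi~\cite{CS} showed that a digraph with $N$ vertices and minimum outdegree $d$ has a cycle of length at most $2N/(d+1)$, and one of length at most $N/d+O(1)$. We need versions with vertex lengths (Lemma~\ref{lem:weighted}). The first of our two bounds is not new: it follows from the fractional cycle packing theorem of~\cite{BT}. We include a short proof because the second bound builds on it, using a rerouting step adapted from~\cite{CS}. Finally, the distribution of slack in our sampler is borrowed from low-diameter graph decompositions~\cite{LS,Bartal}.

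\section{The Significant Tradeoff Objective}

An \emph{instance} consists of a nonempty set of solutions $\sols$, a set $\grps$ of $m$ groups, and a utility function $u:\sols\times\grps\to\mathbb R$. We assume that $\sols$ is finite, or more generally that it is a compact metric space on which $u$ is continuous. We write $x_{[i]}$ for the $i$th smallest group utility under the solution $x$, and call $(x_{[1]},\dots,x_{[m]})$ the \emph{profile} of $x$. If every group's utility changes by at most $\eta$, then so does every entry of the profile.

\begin{definition}[\cite{HPRS}]
Let $\eps>0$ and $\delta\ge0$. A solution $y$ \emph{$(\eps,\delta)$-beats} $x$ \emph{at rank $i$} if
\[
y_{[i]}>x_{[i]}+\eps\qquad\text{and}\qquad y_{[j]}\ge x_{[j]}-\delta\quad\text{for all }j<i .
\]
It $(\eps,\delta)$-beats $x$ if it does so at some rank. A solution that nothing $(\eps,\delta)$-beats is \emph{$(\eps,\delta)$-significant tradeoff leximax}. For $\delta=0$ it is \emph{$\eps$-tradeoff leximax}.
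\end{definition}

\begin{definition}
A \emph{lottery} is a probability distribution $\mu$ on $\sols$. Its \emph{risk} is
\[
\risk_{\eps,\delta}(\mu)=\sup_{y\in\sols}\ \Pr_{x\sim\mu}\bigl[y\ (\eps,\delta)\text{-beats }x\bigr].
\]
Let $p_m(\eps,\delta)$ be the supremum of $\min_\mu\risk_{\eps,\delta}(\mu)$ over finite instances with $m$ groups, and let $p(\eps,\delta)=\sup_m p_m(\eps,\delta)$.
\end{definition}

The rival is compared with the solution actually drawn, not with the expected utilities of the lottery. Nothing changes if we shift all utilities by a constant, or scale $u$, $\eps$ and $\delta$ together. So every instance can be normalized to have utilities in $[0,1]$, and $p_m$ depends only on the ratio $\eps/\delta$.

\begin{example}[Existing rules can have risk $1$]
Let $0<\delta\le\eps\le1/8$, and take four solutions with profiles
\[
S_1=(\eps+\delta,\tfrac14),\qquad S_2=(\eps,\tfrac12),\qquad S_3=(\delta,\tfrac34),\qquad S_4=(0,1).
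\]
The exact leximax solution is $S_1$, and $S_2$ beats it. The $\eps$-significant recursive rule of~\cite{HPRS} keeps, rank by rank, the solutions within $\eps$ of the best remaining value. It selects $S_3$, and $S_4$ beats that. Both failures occur however small $\delta$ is.
\end{example}

Our existence results for general $m$ rest on one property of the beating relation.

\begin{lemma}\label{lem:cycle}
Let $x^0,x^1,\dots,x^g=x^0$ be solutions, with $g\ge1$, such that $x^t$ $(\eps,\delta_t)$-beats $x^{t-1}$ for $t=1,\dots,g$. Then $\sum_{t\ne s}\delta_t>\eps$ for some $s\in\{1,\dots,g\}$.
\end{lemma}

\begin{proof}
Suppose step $t$ wins at rank $i_t$, and let $i=i_s$ be the least of these ranks. Entry $i$ of the profile rises by more than $\eps$ in step $s$. In any other step $t$ it falls by at most $\delta_t$, because $i\le i_t$. These changes sum to zero.
\end{proof}

\section{Significant Leximax Lotteries}

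\subsection{Two Groups}

With two groups, a uniformly random slack is optimal.

\begin{proposition}\label{prop:two}
For $0<\delta\le\eps$ we have $p_2(\eps,\delta)=\delta/(\eps+\delta)$.
\end{proposition}

\begin{proof}
Let $M=\max_x x_{[1]}$. Draw $s$ uniformly from $[0,\eps+\delta]$, and choose $x$ to maximize $x_{[2]}$ subject to $x_{[1]}\ge M-s$. Consider a rival with $y_{[1]}=M-z$. Winning at rank $1$ requires $s>z+\eps$, and winning at rank $2$ requires $z-\delta\le s<z$. These values of $s$ have total measure at most $\max\{\delta-z,0\}+\min\{z,\delta\}=\delta$.

For the lower bound, take solutions $t=0,\dots,N-1$ with profiles
\[
\bigl((\eps+\delta)(1-t/N),\ \eps+\delta+2\eps t\bigr).
\]
Let $d$ be an integer with $1\le d<N\delta/(\eps+\delta)$. If $t+d<N$, then $t+d$ beats $t$ at rank $2$. Otherwise $t+d-N$ beats $t$ at rank $1$. A uniformly random rival thus beats every solution with probability at least $\delta/(\eps+\delta)-1/N$, so every lottery has at least this risk. Let $N\to\infty$.
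\end{proof}

With more groups, the same lower bound holds for utilities in $[0,1]$ and any fixed $\eps\le1/4$. Replace the second group by $N-1$ groups, of which solution $t$ gives utility $1$ to exactly $t$ and utility $1/2$ to the rest.

\subsection{Short Cycles in Weighted Digraphs}

Using a uniform slack at each of $m$ ranks gives a bound of order $m\delta/\eps$. To remove the dependence on $m$, we will show that a successful random rival would create a cycle that Lemma~\ref{lem:cycle} forbids. All cycles and walks below are directed, and $N^+(v)$ is the set of out-neighbors of $v$.

\begin{lemma}\label{lem:weighted}
Let $D$ be a finite nonempty digraph, with loops allowed. Give each vertex a mass $\nu(v)>0$ and a length $\ell(v)\in[0,L]$, and suppose that $\nu(N^+(v))\ge1$ for all $v$. Let $W=\sum_v\nu(v)\ell(v)$. Then $D$ has a cycle whose vertices have total length at most
\[
\min\bigl\{2W,\ W+5\sqrt{WL}\bigr\}.
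\]
\end{lemma}

\begin{proof}
There are finitely many cycles, so by continuity we may assume that all lengths are positive. We use induction on the number of vertices, with $L$ fixed.

\emph{Normalization.} For a nonempty vertex set $X$, let
\[
\vol(X)=\sum_{v\in X}\nu(v)\ell(v),\qquad \deg(X)=\min_{v\in X}\nu(N^+(v)\cap X).
\]
Among sets with $\deg(X)>0$, choose one minimizing $\vol(X)/\deg(X)$. Restrict $D$ to it and divide all masses by $\deg(X)$. This preserves the hypothesis and does not increase $W$. So we may assume that
\begin{equation}\label{eq:minimal}
\vol(Y)\ge W\deg(Y)\qquad\text{for every nonempty }Y .
\end{equation}
Let $\pi$ be the probability distribution $\pi(v)=\nu(v)\ell(v)/W$. Let $d(x,y)$ be the minimum of $\ell(v_1)+\dots+\ell(v_s)$ over walks $x\to v_1\to\dots\to v_s=y$ with $s\ge1$. The set $Y$ reachable from $x$ by such walks has $\deg(Y)\ge1$. By~\eqref{eq:minimal} it contains every vertex, so $d$ is finite.

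\emph{The first bound.} Fix $x$, and put $b_y=d(x,y)$ and $a_y=b_y-\ell(y)\ge0$. For $t\ge0$ let
\[
I_t=\{y:b_y\le t\},\qquad F_t=\{y:a_y\le t<b_y\}.
\]
Every out-neighbor $y$ of a vertex in $I_t\cup\{x\}$ has $a_y\le t$, so it lies in $I_t\cup F_t$. If $I_t$ is empty, this gives $\nu(F_t)\ge1$. Otherwise it gives $\deg(I_t)\ge1-\nu(F_t)$, and then $\pi(I_t)\ge1-\nu(F_t)$ by~\eqref{eq:minimal}. In both cases
\begin{equation}\label{eq:front}
\Pr_{y\sim\pi}[d(x,y)>t]\le\nu(F_t).
\end{equation}
Since $\int_0^\infty\nu(F_t)\,dt=W$, integrating gives $\E_{y\sim\pi}\,d(x,y)\le W$. This holds for every $x$. Averaging over $x\sim\pi$, we find a pair with $d(x,y)+d(y,x)\le2W$. The resulting closed walk contains a cycle of length at most $2W$.

\emph{Growth of balls.} With $x$ still fixed, let $\phi(t)=W^{-1}\int_t^\infty\nu(F_s)\,ds$. This is the expectation, over $y\sim\pi$, of the fraction of $[a_y,b_y)$ that lies above $t$. Hence
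\[
\Pr_{y\sim\pi}[d(x,y)>t+L]\le\phi(t)\le\Pr_{y\sim\pi}[d(x,y)>t].
\]
The function $\phi$ is continuous and piecewise linear, with $\phi(0)=1$. By~\eqref{eq:front}, $\phi'\le-\phi/W$ away from its breakpoints. So $\phi(t)\le e^{-t/W}$, and for every $x$,
\begin{equation}\label{eq:ball}
\Pr_{y\sim\pi}[d(x,y)\le t+L]\ge1-e^{-t/W}.
\end{equation}

\emph{The second bound.} Let $\sigma=\sqrt{L/W}$, so that our target is $(1+5\sigma)W$. If $\sigma\ge1/5$, the first bound suffices. Otherwise let $R=2\sigma W$. Averaging~\eqref{eq:ball} over $x\sim\pi$ gives a vertex $v$ such that
\[
T=\{x:d(x,v)\le R+L\}\quad\text{satisfies}\quad\pi(T)\ge1-e^{-2\sigma}>0 .
\]
If $T$ meets $N^+(v)$, there is a closed walk of length at most $R+2L=(2\sigma+2\sigma^2)W<W$, and we are done.

Otherwise delete $T$. To each remaining vertex that had an out-neighbor in $T$, give arcs to all of $N^+(v)$. The new digraph is smaller, is nonempty, satisfies the hypothesis, and has volume at most $e^{-2\sigma}W$. By induction it has a cycle $C$ of length at most $(e^{-2\sigma}+5\sigma e^{-\sigma})W$. If $C$ uses no new arc, we are done. If it does, remove the new arcs from $C$ and take one of the remaining paths, which may be a single vertex. This path starts in $N^+(v)$, and its last vertex has an arc in $D$ to some $a\in T$. Continuing through $a$ to $v$ closes it into a walk in $D$, and adds length at most $\ell(a)+d(a,v)\le R+2L$. Using $e^{-s}\le1-s+s^2/2$, the total is at most
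\[
\bigl(e^{-2\sigma}+5\sigma e^{-\sigma}+2\sigma+2\sigma^2\bigr)W
\le\bigl(1+5\sigma-\sigma^2+\tfrac52\sigma^3\bigr)W\le(1+5\sigma)W.\qedhere
\]
\end{proof}

\subsection{One Lottery for Every Tolerance}

\begin{theorem}\label{thm:main}
Consider any instance and any $\eps>0$.
\begin{enumerate}
\item[(a)] There is a lottery $\mu$ with $\risk_{\eps,\delta}(\mu)\le2\delta/\eps$ for all $\delta\ge0$.
\item[(b)] For each $\theta>0$ there is a lottery $\mu$ with $\risk_{\eps,\delta}(\mu)\le(1+5\sqrt\theta)^2\,\delta/\eps$ for all $0\le\delta<\theta\eps$.
\end{enumerate}
If $\sols$ is finite, both lotteries draw only $\eps$-tradeoff leximax solutions, and the lottery in (a) can be computed in polynomial time from $\eps$ and the table of utilities.
\end{theorem}

\begin{proof}
Let $\kappa=2$ in (a), and $\kappa=(1+5\sqrt\theta)^2$ in (b).

\emph{Finite instances.} For each pair $x,y$, the set of $\delta\ge0$ for which $y$ $(\eps,\delta)$-beats $x$ is either empty or a closed ray $[\delta_{xy},\infty)$. Call the pairs $(y,\delta_{xy})$ \emph{challenges}, keeping in (b) only those with $\delta_{xy}<\theta\eps$. It suffices to find $\mu$ such that
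\begin{equation}\label{eq:lp}
\Pr_{x\sim\mu}[y\ (\eps,\delta)\text{-beats }x]\le\kappa\delta/\eps\qquad\text{for every challenge }(y,\delta).
\end{equation}
Suppose there is none. By the minimax theorem, there is a distribution $\lambda$ on challenges with
\[
\beta:=\min_{x\in\sols}\ \Pr_{(y,\delta)\sim\lambda}[y\ (\eps,\delta)\text{-beats }x]\;>\;\kappa\,\E_\lambda[\delta]/\eps .
\]
Form a digraph on the support of $\lambda$, with an arc $(y,\delta)\to(y',\delta')$ whenever $y'$ $(\eps,\delta')$-beats $y$. Give $(y,\delta)$ length $\delta$ and mass $\lambda(y,\delta)/\beta$. Every out-neighborhood has mass at least $1$, and $W=\E_\lambda[\delta]/\beta<\eps/\kappa$.

By Lemma~\ref{lem:cycle}, every cycle has length greater than $\eps$. In (a), Lemma~\ref{lem:weighted} gives a cycle of length at most $2W<\eps$. In (b), with $L=\theta\eps$, it gives one of length at most
\[
W+5\sqrt{W\theta\eps}<\eps\left(\frac1{(1+5\sqrt\theta)^2}+\frac{5\sqrt\theta}{1+5\sqrt\theta}\right)\le\eps .
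\]
Either way we have a contradiction. Taking $\delta=0$ shows that $\mu$ draws only $\eps$-tradeoff leximax solutions. The system~\eqref{eq:lp} has $|\sols|$ variables and at most $|\sols|^2$ linear constraints, which gives the running time.

\emph{Compact instances.} For $0<\eta<\eps$, choose a finite set $\sols_\eta\subseteq\sols$ such that every profile is within $\eta$, in each entry, of the profile of a member of $\sols_\eta$. Let $\mu_\eta$ be the lottery for $\sols_\eta$ with parameter $\eps-\eta$. Along some sequence $\eta\to0$, these lotteries converge weakly to a lottery $\mu$.

Fix $y$ and $\delta<\delta'$, with $\delta'<\theta\eps$ in (b). The solutions that $y$ $(\eps,\delta)$-beats lie in the open set
\[
U=\{x:\text{for some }i,\ y_{[i]}>x_{[i]}+\eps\text{ and }y_{[j]}>x_{[j]}-\delta'\text{ for all }j<i\}.
\]
The member of $\sols_\eta$ that approximates $y$ will $(\eps-\eta,\delta'+\eta)$-beat all of $U$. Hence $\mu(U)\le\liminf\mu_\eta(U)\le\kappa\delta'/\eps$. Now let $\delta'\downarrow\delta$.
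\end{proof}

By Proposition~\ref{prop:two}, the constant in (b) tends to the best possible value as $\theta\to0$.

\subsection{The Exact Worst-Case Risk}

Now fix $0<\delta\le\eps$, and let $r=\lfloor\eps/\delta\rfloor+1$. The \emph{beating digraph} of a finite instance has an arc $x\to y$ whenever $y$ $(\eps,\delta)$-beats $x$. In this subsection the length of a cycle is its number of arcs.

\begin{theorem}\label{thm:realize}
A beating digraph has no cycle of length at most $r$. Conversely, every finite digraph $D$ with no such cycle is a spanning subgraph of a beating digraph, and is itself a beating digraph if $\delta<\eps$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cycle}, a cycle of length $g$ satisfies $(g-1)\delta>\eps$. So $g\ge r+1$.

For the converse, note that $r\delta>\eps$, and choose $\tau$ with $\max\{\eps/r,\delta/2\}<\tau<\delta$. The solutions are the vertices of $D$. Let $\dist(w,x)$ be the number of arcs on a shortest path from $w$ to $x$, which may be $0$ or $\infty$. For each vertex $w$ create two groups, with utilities
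\begin{equation}\label{eq:fg}
f_w(x)=-\min\{\tau\dist(w,x),\,\eps\},\qquad g_w(x)=-\tau\min\{\dist(w,x),\,r\}.
\end{equation}
Add a constant to each function so that their ranges lie in disjoint intervals, with every $f_w$ below every $g_{w'}$. Each group then has the same rank under all solutions.

Suppose $x\to y$ is an arc. Then $\dist(w,y)\le\dist(w,x)+1$ for all $w$, so no group loses more than $\tau<\delta$ in passing from $x$ to $y$. Also $\dist(y,x)\ge r$, so $g_y$ gains $r\tau>\eps$. Thus $y$ beats $x$.

Suppose instead that $\delta<\eps$, that $y\ne x$, and that $x\to y$ is not an arc. Then $f_x$ loses at least $\min\{2\tau,\eps\}>\delta$. So $y$ cannot win at the rank of any $g_w$. It cannot win at the rank of any $f_w$ either, since $f_w$ varies by at most $\eps$.
\end{proof}

The Caccetta--H\"aggkvist conjecture states that a digraph with $N$ vertices and minimum outdegree $d\ge1$ has a cycle of length at most $\lceil N/d\rceil$. Recall the constant $c_r$ from~\eqref{eq:cr}.

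\begin{theorem}\label{thm:exact}
For $0<\delta\le\eps$ we have $p(\eps,\delta)=c_{\lfloor\eps/\delta\rfloor+1}$. Moreover, the Caccetta--H\"aggkvist conjecture holds if and only if $p(\eps,\delta)=p_2(\eps,\delta)$ whenever $\eps/\delta$ is a positive integer.
\end{theorem}

\begin{proof}
Take a finite instance and a distribution $\lambda$ on rivals whose probabilities are multiples of $1/N$. In the beating digraph, replace each $y$ by $N\lambda(y)$ copies, and join copies whenever their originals are joined. This creates no cycle of length at most $r$, so some copy has outdegree at most $c_rN$. Thus $\min_x\lambda(N^+(x))\le c_r$. By continuity this holds for every $\lambda$, and the minimax theorem gives a lottery with risk at most $c_r$.

Conversely, let $D$ have $N$ vertices, minimum outdegree $d$, and no cycle of length at most $r$. In the instance of Theorem~\ref{thm:realize}, a uniformly random rival beats each solution with probability at least $d/N$. So $p(\eps,\delta)\ge c_r$.

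When $\eps/\delta=r-1$, Proposition~\ref{prop:two} gives $p_2(\eps,\delta)=1/r$. In particular $c_r\ge1/r$. It remains to see that the conjecture holds exactly when $c_r\le1/r$ for all $r\ge2$. If it holds, a digraph with no cycle of length at most $r$ has $d/N<1/r$. If it fails for $D$, let $r=\lceil N/d\rceil\ge2$. Substitute a copy of $D$ for each vertex of $D$, joining two copies completely along each arc. The result has no cycle of length at most $r$, has $N^2$ vertices, and has minimum outdegree $dN+d$. Hence $c_r>d/N\ge1/r$.
\end{proof}

Counting arcs gives $c_2=1/2$. Hladk\'y, Kr\'al' and Norin~\cite{HKN} proved $c_3\le0.3465$. Shen~\cite{Shen} proved that there is always a cycle of length at most $\lceil N/d\rceil+73$, so $c_r\le1/(r-73)$ for $r\ge74$. We obtain, unconditionally,
\begin{gather*}
p(\eps,\eps)=\tfrac12,\qquad\qquad \tfrac13\le p(\eps,\eps/2)\le0.3465,\\
\frac{\delta}{\eps+\delta}\le p(\eps,\delta)\le\frac{\delta}{\eps-73\delta}\qquad\text{for }\eps>73\delta .
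\end{gather*}

One might hope to replace the lottery by a short list of solutions, at least one of which withstands any given rival. No list of bounded size will do.

\begin{corollary}
For all $0<\delta\le\eps$ and every $s\ge1$, there is a finite instance in which every lottery supported on at most $s$ solutions has risk $1$.
\end{corollary}

\begin{proof}
Anbalagan et al.~\cite[Theorem 4.4]{Anbalagan} construct, for all $r$ and $s$, a finite digraph with no cycle of length at most $r$ in which every set of at most $s$ vertices has a common in-neighbor. Reverse its arcs and apply Theorem~\ref{thm:realize}.
\end{proof}

\subsection{Lotteries in the Presence of Noise}

Suppose a randomized rule sees only estimates $\hat u$, with $|\hat u-u|\le\eta$ everywhere. We measure its risk under the true utilities $u$. A noise level proportional to $\eps$ turns out to be tolerable for any number of groups.

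\begin{corollary}
Let $0<\eta\le\eps/4$.
\begin{enumerate}
\item[(a)] If $\eta$ is known, the smallest bound on $\risk_{\eps,0}$ that a rule can guarantee on all finite instances is exactly $c_{\lfloor\eps/(2\eta)\rfloor}$.
\item[(b)] A rule that does not know $\eta$ can guarantee $\risk_{\eps,\delta}\le(4\delta+8\eta)/\eps$ for all $\delta\ge0$ on all finite instances.
\end{enumerate}
\end{corollary}

\begin{proof}
If $y$ $(\eps,\delta)$-beats $x$ under $u$, then $y$ $(\eps-2\eta,\delta+2\eta)$-beats $x$ under $\hat u$. Applying Theorem~\ref{thm:exact} to $\hat u$ gives the upper bound in (a). Applying Theorem~\ref{thm:main}(a) to $\hat u$ with parameter $\eps/2$ gives (b).

For the lower bound, fix $\hat u$, which fixes the rule's lottery, and fix a rival $y$. The true utilities may be $\hat u+\eta$ at $y$ and $\hat u-\eta$ at all other solutions. Then $y$ $(\eps,0)$-beats, under $u$, every solution that it $(\eps-2\eta,2\eta)$-beats under $\hat u$. So no rule can guarantee less than $p(\eps-2\eta,2\eta)=c_{\lfloor\eps/(2\eta)\rfloor}$.
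\end{proof}

\section{Cohort Lotteries via Linear Programming}

\subsection{Problem Setting}

We use the model of~\cite{HPRS}. There are $n$ candidates and $k$ seats, and group $G_j$ has a rational value $v_{ij}\in[0,1]$ for candidate $i$. The solutions are the \emph{marginal vectors}
\[
P=\Bigl\{x\in[0,1]^n:\sum_ix_i=k\Bigr\},\qquad\text{with}\quad u(x,G_j)=\sum_iv_{ij}x_i\in[0,k].
\]
The integer points of $P$ are the \emph{cohorts}. Theorem~\ref{thm:main} applies both to $P$ and to the set of cohorts, but it gives no efficient sampler for either.

As is standard, we work with the partial sums $\Lambda_j(x)=x_{[1]}+\dots+x_{[j]}$. The identity
\[
\Lambda_j(x)=\max_{t\in\mathbb R}\Bigl(jt-\sum_{G\in\grps}\max\{t-u(x,G),0\}\Bigr)
\]
lets a linear program of polynomial size maximize $\Lambda_j$ or bound it from below~\cite{OT}.

\subsection{Recursion with Random Slack}

Fix a rational $\eps>0$ and an integer precision $b\ge1$. Let $q=\lceil\log_2m\rceil+1$ and $h=\eps/(2q2^b)$. Split $\{0,\dots,q2^b-1\}$ into $q$ consecutive blocks of size $2^b$, numbered from $0$. Define a random integer $J$ as follows. Choose block $0$ with probability $2^{1-q}$ and block $s\ge1$ with probability $2^{s-q}$, and then choose a uniform element of that block. Block $0$ has probability at most $1/m$, and every other block is as likely as all earlier blocks together. Therefore
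\begin{equation}\label{eq:hazard}
\Pr[J=a]\le2^{-b}\bigl(\Pr[J<a]+1/m\bigr)\qquad\text{for every integer }a .
\end{equation}

\medskip
\noindent\textbf{Algorithm 1.} Set $P_0=P$. For $j=1,\dots,m$:
\begin{enumerate}
\item Compute $M_j=\max_{x\in P_{j-1}}\Lambda_j(x)$.
\item Draw an independent copy $J_j$ of $J$, and set $T_j=h(\lfloor M_j/h\rfloor-J_j)$.
\item Set $P_j=\{x\in P_{j-1}:\Lambda_j(x)\ge T_j\}$.
\end{enumerate}
Return any $x\in P_m$.

\begin{theorem}\label{thm:alg}
Algorithm 1 runs in time polynomial in $b$ and the input size. For every $\delta\ge0$, the distribution $\mu$ of its output satisfies
\[
\risk_{\eps,\delta}(\mu)\le2^{1-b}\lceil m\delta/h\rceil\le\frac{4qm\delta}{\eps}+2^{1-b}.
\]
\end{theorem}

\begin{proof}
We have $M_j-\eps/2<T_j\le M_j$, so each $P_j$ is nonempty. Each $T_j$ is a multiple of $h$ in $[-\eps/2,mk]$. Hence all the linear programs have polynomial encoding length.

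Fix a rival $y$. We may assume $m\delta\le\eps/2$, since otherwise the bound exceeds $1$. Suppose $y$ beats the output $x$ at rank $i$. Then
\[
\Lambda_i(y)>\Lambda_i(x)+\eps-m\delta\ge T_i+\eps/2>M_i ,
\]
so $y\notin P_{i-1}$. Let $j<i$ be the step at which $y$ was removed. Since $T_j\le\Lambda_j(x)\le\Lambda_j(y)+m\delta$, the following event occurred:
\[
A_j:\qquad y\in P_{j-1}\quad\text{and}\quad\Lambda_j(y)<T_j\le\Lambda_j(y)+m\delta .
\]

Let $E_j$ be the event $y\in P_{j-1}\setminus P_j$. Condition on values of $J_1,\dots,J_{j-1}$ for which $y\in P_{j-1}$. At most $\lceil m\delta/h\rceil$ values of $J_j$ cause $A_j$. If $a$ is one of them, then $J_j<a$ implies $E_j$. Applying~\eqref{eq:hazard} and removing the conditioning gives
\[
\Pr[A_j]\le\lceil m\delta/h\rceil\,2^{-b}\bigl(\Pr[E_j]+1/m\bigr).
\]
The events $E_j$ are disjoint, so summing over $j$ proves the bound.
\end{proof}

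\subsection{Rounding to a Cohort}

Rounding perturbs utilities, so it can destroy the $\eps$-tradeoff property of a marginal vector. A bound on the risk survives rounding.

\begin{corollary}
For $\eps\ge m+1$, one can sample in polynomial time a cohort of size exactly $k$ such that, for every $\delta\ge0$, each fixed cohort or marginal vector $(\eps,\delta)$-beats it with probability at most $8qm(\delta+m)/\eps+2^{1-b}$.
\end{corollary}

\begin{proof}
Run Algorithm 1 with parameter $\eps/2$ to obtain $x$. Find a vertex of the polytope
\[
\{z\in P:u(z,G)=u(x,G)\text{ for all }G\in\grps\}.
\]
It has at most $m+1$ fractional coordinates, and their sum is an integer. Round them to $0$ or $1$ while preserving the sum. The total increase equals the total decrease, and each is at most $(m+1)/2$. So every utility changes by at most $(m+1)/2\le\min\{m,\eps/2\}$. A rival that $(\eps,\delta)$-beats the cohort therefore $(\eps/2,\delta+m)$-beats $x$, and Theorem~\ref{thm:alg} applies.
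\end{proof}

For $\delta\le m$, any fixed positive risk is thus achieved with $\eps=O(m^2\log m)$, although utilities range up to $k$.

\subsection{Lower Bounds for Marginal Vectors}

We finish by showing that the convexity of $P$ neither lowers the worst-case risk nor allows a much better sampler. Both proofs add groups of constant utility, which make the lower part of the profile almost independent of the solution.

\begin{lemma}\label{lem:pad}
Take an instance with $N$ groups and nonnegative utilities, a real $B>0$, and an integer $K\ge1$. For each $t=0,\dots,K$, add $N$ groups with constant utility $tB/K$. In the resulting instance with $(K+2)N$ groups,
\[
y_{[j]}\ge\min\{x_{[j]},B\}-B/K\qquad\text{for all solutions }x,y\text{ and all ranks }j .
\]
\end{lemma}

\begin{proof}
Let $tN<j\le(t+1)N$, where $0\le t\le K+1$. At most $tN$ groups have utility below $(t-1)B/K$, so $y_{[j]}\ge(t-1)B/K$. This settles the case $t=K+1$. If $t\le K$, then $(t+1)N$ constant groups have utility at most $tB/K$, so $x_{[j]}\le tB/K$.
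\end{proof}

\begin{proposition}
Fix the ratio $\eps/\delta\ge1$, and let $r=\lfloor\eps/\delta\rfloor+1$. The supremum of the optimal risk over instances with solution set $P$ is at least $c_r$, even for $k=1$. It equals $c_r$ if $\eps/\delta$ is not an integer.
\end{proposition}

\begin{proof}
Let $D$ have $N$ vertices, minimum outdegree $d$, and no cycle of length at most $r$. The candidates are its vertices, and $k=1$. Write $e_w$ for the cohort $\{w\}$. Take $\tau$ and $g_w$ as in~\eqref{eq:fg}, and choose $H>2\eps$ so large that
\[
r\tau\eps/H<\min\{\delta-\tau,\ r\tau-\eps\}.
\]
For each vertex $w$, create a group with utility $Hx_w$. Pad these $N$ groups using Lemma~\ref{lem:pad}, with $B=H/2$ and $K\ge B/\delta$, and let $m_0=(K+2)N$. Then add the groups $g_w$, extended linearly to $P$ and shifted into disjoint intervals above $H$. A final scaling puts all values in $[0,1]$.

Let $x\in P$. At most one of the lowest $m_0$ groups has utility above $B$. So every rival $e_w$ loses at most $\delta$ at each rank below $m_0$. At rank $m_0$ the rival has $H$, while $x$ has $\max\{B,H\max_zx_z\}$. If $\max_zx_z<1-\eps/H$, then every $e_w$ beats $x$. Otherwise $x_z\ge1-\eps/H$ for some $z$, and each $g_w(x)$ is within $r\tau\eps/H$ of $g_w(e_z)$. By the choice of $H$ and the proof of Theorem~\ref{thm:realize}, $e_w$ then beats $x$ for every $w\in N^+(z)$. In both cases at least $d$ of the $N$ cohorts beat $x$. So every lottery has risk at least $d/N$.

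If $\eps/\delta$ is not an integer, choose $\eta>0$ with $\lfloor(\eps-\eta)/(\delta+\eta)\rfloor=r-1$. Take a finite set $\sols_\eta\subseteq P$ as in the proof of Theorem~\ref{thm:main}, and apply Theorem~\ref{thm:exact} to it with parameters $(\eps-\eta,\delta+\eta)$. The resulting lottery has $\risk_{\eps,\delta}$ at most $c_r$ against all of $P$.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $\gamma,\rho\in(0,1)$. Suppose a randomized polynomial-time algorithm outputs a marginal vector with $\risk_{\eps,\delta}\le\rho$ on every cohort instance with $0<\delta\le\eps/m^{1-\gamma}$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

By Theorem~\ref{thm:main}, each such instance has a lottery with risk at most $2/m^{1-\gamma}$. The obstacle is therefore purely computational.

\begin{proof}
Take a 3-CNF formula with $k$ variables and $c$ clauses. Use $n=2k$ candidates and $k$ seats, so that $(x_1,\dots,x_k)$ ranges over all of $[0,1]^k$. The two literals of variable $i$ have \emph{values} $x_i$ and $1-x_i$. Create a group for each literal, whose utility is its value. Create a group for each clause, whose utility is the sum of its three literal values.

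Pad these $N=2k+c$ groups using Lemma~\ref{lem:pad}, with $B=1/2$ and $K=(8N)^{\lceil1/\gamma\rceil}$. Set $\eps=1/5$ and $\delta=1/(2K)$. The number of groups $m=(K+2)N$ is polynomial in $N$, and
\[
m^{1-\gamma}\le3NK^{1-\gamma}\le3K/8<\eps/\delta .
\]
Each utility has the form $a_0+\sum_ia_ix_i$, which equals $\sum_i(a_0/k+a_i)x_i$ on $P$. These coefficients lie in $[-3,6]$. Adding $3$ to each and dividing by $9$ gives values in $[0,1]$, and this only shifts and scales the instance. We continue to use the original scale.

Suppose the formula is satisfiable. Let $y\in P$ encode a satisfying assignment, and let $s=k+c$. Under $y$, there are $s$ groups with utility at least $1$, so $y_{[m-s+1]}\ge1$. Under any $x$, the only groups that can exceed $1/2$ are the clauses and at most one literal of each variable. Hence $x_{[j]}\le1/2$ for $j\le m-s$, and Lemma~\ref{lem:pad} gives $y_{[j]}\ge x_{[j]}-\delta$ at those ranks.

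If $y$ does not beat $x$, it follows that $x_{[m-s+1]}\ge4/5$. Then every clause, and one literal of every variable, has utility at least $4/5$. Set those literals to true. Each false literal has value at most $1/5$, so a clause with three false literals would have utility at most $3/5$. The assignment therefore satisfies the formula.

The rival $y$ does not depend on the algorithm's coins. So the algorithm yields a satisfying assignment with probability at least $1-\rho$, and 3-SAT is in $\mathrm{RP}$.
\end{proof}

\section{Discussion and Future Work}

The significant tradeoff requirement may be impossible to meet against all rivals at once. Against each fixed rival it can be met with probability about $1-\delta/\eps$. The number of groups has almost no effect on this worst-case probability, although it limits what an efficient sampler can achieve.

The best constant in Theorem~\ref{thm:main}(a) lies between $1$ and $2$. The value $1$ would imply the Caccetta--H\"aggkvist conjecture, by letting $\delta$ decrease to $\eps/r$ in Theorem~\ref{thm:exact}. We do not know whether the converse holds. We also do not know $p_m(\eps,\delta)$ exactly for fixed $m\ge3$ and general $\eps/\delta$. At integer ratios, showing that $p_m=p_2$ is a special case of the conjecture for each $m$, and small $m$ may be approachable. On the algorithmic side, it remains to decide whether the factor $\log m$ in Theorem~\ref{thm:alg} is needed, and what can be achieved for submodular utilities.

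\begin{thebibliography}{99}\small

\bibitem{ASS} J. Abernethy, R. E. Schapire and U. Syed. Lexicographic optimization: Algorithms and stability. arXiv:2405.01387, 2024.

\bibitem{Anbalagan} Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta and H. Wu. Large supports are required for well-supported Nash equilibria. arXiv:1504.03602, 2015.

\bibitem{Bartal} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In \emph{FOCS}, 1996.

\bibitem{CH} L. Caccetta and R. H\"aggkvist. On minimal digraphs with given girth. \emph{Congressus Numerantium}, 21:181--187, 1978.

\bibitem{CS} V. Chv\'atal and E. Szemer\'edi. Short cycles in directed graphs. \emph{Journal of Combinatorial Theory, Series B}, 35:323--327, 1983.

\bibitem{Diana} E. Diana, W. Gill, I. Globus-Harris, M. Kearns, A. Roth and S. Sharifi-Malvajerdi. Lexicographically fair learning: Algorithms and generalization. arXiv:2102.08454, 2021.

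\bibitem{Fishburn} P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. \emph{Review of Economic Studies}, 51:683--692, 1984.

\bibitem{Hartman24} E. Hartman, Y. Aumann, A. Hassidim and E. Segal-Halevi. Reducing leximin fairness to utilitarian optimization. arXiv:2409.10395, 2024.

\bibitem{Hartman23} E. Hartman, A. Hassidim, Y. Aumann and E. Segal-Halevi. Leximin approximation: From single-objective to multi-objective. arXiv:2303.12506, 2023.

\bibitem{HPRS} M. Henzinger, C. Peale, O. Reingold and J. H. Shen. Leximax approximations and representative cohort selection. arXiv:2205.01157, 2022.

\bibitem{HKN} J. Hladk\'y, D. Kr\'al' and S. Norin. Counting flags in triangle-free digraphs. \emph{Combinatorica}, 37:49--76, 2017.

\bibitem{LS} N. Linial and M. Saks. Low diameter graph decompositions. \emph{Combinatorica}, 13:441--454, 1993.

\bibitem{MM} P. Manzini and M. Mariotti. Choice by lexicographic semiorders. \emph{Theoretical Economics}, 7:1--23, 2012.

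\bibitem{McGarvey} D. C. McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica}, 21:608--610, 1953.

\bibitem{OT} W. Ogryczak and A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. \emph{Information Processing Letters}, 85:117--122, 2003.

\bibitem{Shen} J. Shen. On the Caccetta--H\"aggkvist conjecture. \emph{Graphs and Combinatorics}, 18:645--654, 2002.

\bibitem{Sullivan} B. D. Sullivan. A summary of results and problems related to the Caccetta--H\"aggkvist conjecture. arXiv:math/0605646, 2006.

\bibitem{Tversky} A. Tversky. Intransitivity of preferences. \emph{Psychological Review}, 76:31--48, 1969.

\bibitem{BT} The Bermond--Thomassen conjecture for sufficiently large $k$. Preprint, arXiv:2612.36586, 2026.

\bibitem{Percentile} The percentile distortion of asymmetric maximal lotteries and the surprising equivalence to the Caccetta--H\"aggkvist conjecture. Preprint, arXiv:2612.20914, 2026.

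\end{thebibliography}

\end{document}
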